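# Safe Pricing with Bandit Feedback for Strategic Users of Unknown Patience

Claude

*Autonomous unpublished manuscript*

***Abstract*— A coordinator that learns personalized prices from meter readings gives its users a reason to distort their consumption. Existing safe pricing algorithms assume that users ignore this. We study users who know the mechanism and maximize their discounted surplus. Each has a private strongly concave utility and a private discount factor anywhere in $[0,1]$. We assume that the resource is scarce, that optimal shares are bounded away from zero, and that the noise is i.i.d. subgaussian with known variance. We construct a mechanism that uses only posted unit prices and, with high probability, meets every capacity constraint at every time step. Uniformly over the discount factors, its regret is $\tilde{\mathcal O}(\sqrt T)$ for a linearly parameterized price response and $\tilde{\mathcal O}(T^{2/3})$ with no parametric model. For an undiscounted user, we also show that the existing optimistic algorithm suffers linear overload and that safety forces $\Omega(\sqrt T)$ regret.**

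## I. Introduction

Operators of power and transportation networks often cannot ration consumption and must steer it with prices. Hutchinson, Turan and Alizadeh [1] showed that suitable prices can be learned safely from noisy meter readings. Their algorithm has $\mathcal O(\log(T)\sqrt T)$ regret and, with high probability, never exceeds capacity.

That guarantee treats each user as a fixed demand curve. However, a user's future prices are computed from her own past consumption. She can consume little at first, wait until a low price has been certified as safe, and then consume heavily. This is a form of the ratchet effect [11], and here it overloads the network.

The usual defense is to delay the use of data until the user no longer cares about the consequences [7], [8]. For discount factor $\beta$, this adds regret of order $1/(1-\beta)$ and gives nothing at $\beta=1$. It also requires a bound on $\beta$, and under hard constraints a wrong guess is unsafe. We therefore ask whether safe learning is possible when nothing is known about how far ahead users look.

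Under the assumptions of Section II, we prove the following.

- One posted-price mechanism is safe with high probability for all discount factors in $[0,1]$. For $n$ users and $m$ basis functions its regret is $\tilde{\mathcal O}(n(m\sqrt T+m^3))$. Up to logarithms, the leading term is the one that [1] obtains for myopic users alone.
- The mechanism is a reduction from strategic users to batched safe learning with nearly myopic users. With no demand model it gives regret $\tilde{\mathcal O}(nT^{2/3})$, which improves to $\tilde{\mathcal O}(n\sqrt T)$ if all users have $\beta^T\ge1/2$.
- An undiscounted user can cause $\Omega(T)$ total overload under the algorithm of [1]. Against such a user, every safe mechanism has worst-case regret $\Omega(\sqrt T)$, even if it knows that $\beta=1$.

*Related work:* Three lines of research bear on this problem.

1) *Safe pricing:* The model of [1] is extended in [2] to signed constraints and private welfare, and [3], [4] give safe first-order methods for noiseless feedback. In all of these, demand depends only on the current price. Our subroutines for myopic users are standard. They combine the pessimistic prices of [1] with the rare switching of [5] and the Lipschitz expansion of [6].

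2) *Non-myopic agents:* Haghtalab et al. [8] give the closest reduction, with regret $\tilde{\mathcal O}(\sqrt T+1/(1-\beta))$ for demand learning when $\beta$ is known. Later work on discounting agents includes [9], [10]. For revenue, sublinear regret against an undiscounted buyer is impossible [7]. We avoid this barrier because our coordinator values the allocation and can concede low prices. These works do not impose per-step safety.

3) *Repeated incentives:* We borrow review periods [12], quadratic penalties that neutralize additive noise [13], terminal reward phases [14], and screening by costly actions [15]. Square-root rates also arise in repeated games with imperfect monitoring [18]. Future allocations replace transfers in [16], [17], where the planner assigns the resource directly. Here the users choose their own consumption, both utility and patience are unknown, and every single action must be safe, including those taken during screening.

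*Paper Organization:* Section II gives the model, Section III the mechanism, and Section IV its guarantees. Section V contains the lower bounds. Longer proofs are in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$ and $\|h\|_V=\sqrt{h^TVh}$. The projection onto $[0,1]$ is $\mathrm{clip}$. Constants in $\mathcal O$ depend only on $\rho$, $\sigma$ and, in the parametric case, $LS$, all defined below. They never depend on discount factors. The symbol $\tilde{\mathcal O}$ also hides powers of $\log(nT/\delta)$, where $\delta\in(0,1/2]$ is the allowed failure probability.

## II. Problem Setup

A central coordinator posts prices to $n$ users over $T$ time steps. Quantities and prices are normalized to $[0,1]$, with the lowest permitted price shifted to zero.

### A. The Individual User Problem

At step $t$, user $i$ sees a price $\gamma_i^t$, chooses a consumption $x_i^t$, and receives the payoff $u_i(x_i^t)-\gamma_i^tx_i^t$. The function $u_i$ is private.

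**Assumption 1.** *For a known $\rho\in(0,1/8]$, each $u_i$ is differentiable and $\rho$-strongly concave on $[0,1]$, with $u_i(0)=0$ and $|u_i'|\le1$.*

It follows that
$$u_i(x)-x\le-\rho x^2/2. \tag{1}$$
The myopic demand $d_i(\gamma)=\arg\max_x[u_i(x)-\gamma x]$ is non-increasing and $(1/\rho)$-Lipschitz, with $d_i(1)=0$.

In the *parametric case*, as in [1], $d_i(\gamma)=h_i(\gamma)^T\theta_i^*$. Here $h_i:[0,1]\to\mathbb R^m$ is known and continuous, $h_i(1)=\mathbf 0$, $\|h_i\|\le L$, and $\|\theta_i^*\|\le S$.

The coordinator observes only the reading $\bar x_i^t=x_i^t+\mu_i^t$.

**Assumption 2.** *For each $i$, the $\mu_i^t$ are i.i.d., zero-mean and $\sigma$-subgaussian, with a density. Each is independent of everything that precedes the reading. The coordinator knows $\sigma$ and the variance $v_i$.*

The coordinator commits to a mechanism. Each user knows the mechanism, the horizon, the capacities and the noise law. She observes her prices, her readings and all coins tossed for her. Her strategy is *rational* if, after every history, it maximizes
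$$\mathbb E\sum_{s=t}^T\beta_i^{\,s-t}\big(u_i(x_i^s)-\gamma_i^sx_i^s\big). \tag{2}$$
The discount factor $\beta_i\in[0,1]$ is private, and $\beta_i=0$ gives the user of [1]. The noise density makes expected continuation values continuous in consumption, so rational strategies exist by backward induction.

### B. The Central Coordinator's Problem

Safety requires $Ax^t\le c^t$ for all $t$, where $A$ has non-negative entries and $(c^t)$ is a fixed sequence. As in [1], the coordinator assigns each user an $M$-Lipschitz function $f_i$, which need not be concave. At step $t$ it selects, by a fixed rule, a *target*
$$z^t\in\arg\max\Big\{\sum_if_i(x_i):\ x\in[0,1]^n,\ Ax\le c^t\Big\}.$$

**Assumption 3.** *For all $i$ and $t$, $z_i^t\ge\rho$ and $u_i'(z_i^t)\ge4\rho$.*

The first condition gives everyone a minimum share. The second says that the resource is scarce, so the price floor is slack. It excludes the case, permitted in [1], of a user who declines her share even at the lowest price. The regret is
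$$R_T=\sum_{t=1}^T\sum_{i=1}^n\big[f_i(z_i^t)-f_i(x_i^t)\big]. \tag{3}$$
The unknown prices $u_i'(z_i^t)$ make myopic users consume $z^t$, so this is the benchmark of [1].

## III. Patience Screening Algorithm

An impatient user reveals her demand if her data are used after a delay. A patient user does not, but she can be held near her target by the prospect of cheaper prices. The algorithm uses each method when it applies, and it induces the user to reveal which one does.

A separate copy runs for each user, so no user can affect another's prices. We drop the index $i$ and write time as a subscript. The goal is to keep $x_t\le z_t$ while making $\sum_t(z_t-x_t)$ small.

### A. Learning from an Impatient User

A *learner* receives targets one at a time, posts prices in $[4\rho,1]$, and groups its steps into batches. Its prices and its decision to end a batch may use readings from earlier batches only.

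For $B,E\ge1$, a learner is *$(B,E)$-safe* if it opens at most $B$ batches in $T$ steps and has the following property. Whenever the possibly adaptive targets satisfy Assumption 3 and $|x_t-d(\gamma_t)|\le1/T$ at every step, then with probability at least $1-\delta/(2n)$,
$$x_t\le z_t\ \text{ for all }t,\qquad \sum_t(z_t-x_t)^2\le E.$$

**Proposition 1.** *Let Assumptions 1–3 hold and let $T\ge1/\rho$. There is a $(B,E)$-safe learner with $B,E=\tilde{\mathcal O}(T^{1/3})$. In the parametric case there is one with $B=\tilde{\mathcal O}(m)$ and $E=\tilde{\mathcal O}(m^2)$.*

Fix a learner and set
$$\zeta=\Big(\frac{\delta}{nT}\Big)^{C_0},\quad \ell=\lceil C_\sigma\log(1/\zeta)\rceil,\quad N=C_1\ell^3,$$
$$\epsilon=\rho^3/64,\quad J=\lceil32/\rho^3\rceil,\quad K=\lceil4+4/\rho^2\rceil,$$
$$D_k=2^k\lceil C_2(E+N\ell^2)\rceil,\quad b_0=1,\quad b_k=\lfloor\epsilon D_k/(2\ell)\rfloor\ \ (k\ge1).$$
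The integers $C_0,C_\sigma,C_1,C_2$ are chosen large enough, in that order, depending only on $\rho$ and $\sigma$.

If $KD_0>T$, the algorithm below posts price 1 throughout and its guarantees are immediate. We therefore assume $T\ge KD_0$.

A quantity is *negligible*, written $\mathrm{neg}$, if it is $\mathcal O(T^c\sqrt\zeta)$ for an absolute constant $c$ independent of $C_0$. Only finitely many exponents $c$ occur, since our inductions carry no negligible terms forward. The constants can thus be chosen so that each negligible quantity is at most $\delta/(2nT^2)$.

Given an *aim* $y_t\in[0,1]$, define the *score*
$$q_t=(\bar x_t-y_t)^2-v.$$
Its conditional mean is $(x_t-y_t)^2$.

### B. Steering a Patient User

A *block* has a length $b$ and a base price $g\in\{0,3\rho\}$. To *close* a block is to post price 1 for the rest of it. Its readings are discarded when it ends. If $b<(J+3)N$, it is closed from the start.

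Otherwise, the block consists of review stages $j=j^*,\dots,1$, followed by a stage 0 of length $(J+1)N$. Review stage $j<j^*$ has length $N_j=2^jN$. The values $j^*$ and $N_{j^*}\in[2^{j^*}N,3\cdot2^{j^*}N)$ are chosen to make the total length $b$. Put $N_0=N$. Each stage is either *cheap* or *dear*, and the first is dear unless stated otherwise.

**Review stage $j$.** The price is $g$ if the stage is cheap and $g+\rho$ if it is dear. The aim is $y_t=z_t-e_j$, where
$$e_j=\frac{768\,\ell}{\rho^2\sqrt{N_j}},\qquad a_j=2\ell\sqrt{N_j}.$$
Let $Q$ be the running sum of the stage's scores. If $|Q|$ ever exceeds $a_j$, close the block. Otherwise, at the end of the stage, make the next stage cheap with probability $\frac12-\frac{Q}{4a_j}$.

**Stage 0.** If this stage is dear, close the block. If it is cheap, run rungs $r=0,\dots,J$. Rung $r$ has $N$ steps at price $p_r=\min(1,3\rho+r/J)$. After a rung, continue with probability
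$$\mathrm{clip}\Big(1-\epsilon-\frac1{2N}\sum_{t\in\text{rung}}\bar x_t\Big),$$
and otherwise close the block.

Stage 0 addresses the end of the block. The last review needs a reward, but no single price is known to be both safe and attractive. In the rising sequence of prices, any user tempted to overconsume on one rung values the later rungs enough to refrain.

**Lemma 1.** *Let Assumptions 1–3 hold, and suppose that $\beta^b\ge1-\epsilon$ or $b<(J+3)N$. Except with negligible probability, a rational user has $x_t\le z_t$ throughout the block and $\sum_t(z_t-x_t)=\mathcal O(\sqrt{Nb})$. If $b\ge(J+3)N$, a cheap first stage raises her value, discounted to the start of the block, by at least $\rho^2b/(8(J+3))$.*

To *fill* an interval *at level $k$* is to cover it with consecutive blocks of length $b_k$, shortening the last one if needed. For $k\ge1$,
$$\beta^{D_{k-1}}>\zeta\quad\Longrightarrow\quad\beta^{b_k}\ge\zeta^{\epsilon/\ell}\ge1-\epsilon. \tag{4}$$

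### C. Certifying Patience

A *test* consists of $N$ steps at price 1 with aim $\rho/2$. After each step, toss a coin with heads probability $\mathrm{clip}\big(1-(\bar x_t-\rho/2)^2/(2\ell)\big)$. The test is passed if the fraction of heads is at least $1-(\rho^2/8+v)/(2\ell)$. Only the verdict is kept.

Passing requires consuming at a loss. In Algorithm 1, the reward for doing so arrives at least $D_k$ steps later.

**Algorithm 1** Patience Screening Algorithm

1. **For** epochs $k=0,1,2,\dots$:
   - If $KD_k>T$, fill all remaining steps at level $k$ with base price 0, and stop.
   - Run $\ell$ tests, and let $a$ be the number passed.
   - Fill $D_k$ steps at level $k$ with base price 0.
   - If $a=0$, go to Step 2. Otherwise, make the first stage of the next epoch's first block cheap with probability $a/\ell$.
2. Keep the current $k$ and set $H=2\ell KD_k$. **Repeat** until time $T$:
   - Fill $\lceil4H/\rho^2\rceil$ steps, or all remaining steps if fewer, at level $k$ with base price $3\rho$.
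   - Run one batch of the learner. These are *learning steps*, with aim $y_t=z_t$.

Step 2 is subject to an *audit*. The audit is triggered the first time that the scores of the first $s$ learning steps sum to more than $E+\ell\sqrt s$. If this happens at time $t$, the first learning step due after time $t+H$ is cancelled, and the price is 1 from then on. The audit never interrupts a block.

**Lemma 2.** *Let Assumptions 1–3 hold. For a rational user, the following hold except with negligible probability.*

*(a) For every $\beta\in[0,1]$, she has $x_t\le\rho$ throughout a test.*

*(b) If $\beta^{D_k}\le\zeta$, she passes no test in epoch $k$.*

**Lemma 3.** *Let Assumptions 1–3 hold, with $KD_k\le T$ and $\beta^{KD_k}\ge1/2$. Except with negligible probability, a rational user who reaches epoch $k$ passes at least one of its tests.*

Lemma 3 rules out the attack described in the introduction. The low base price in Step 1 is worth more to a patient user than any manipulation of the audited learner.

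## IV. Safety and Regret Analysis

We establish safety first, since the regret bound relies on it.

**Theorem 1.** *Let Assumptions 1–3 hold, and run Algorithm 1 with a $(B,E)$-safe learner for each user. For all $\beta_1,\dots,\beta_n\in[0,1]$ and all rational strategies, with probability at least $1-\delta$,*
$$x^t\le z^t\quad\text{and}\quad Ax^t\le c^t\qquad\text{for all }t\in[T].$$

*Proof:* Fix a user. By Lemmas 2(b) and 3, outside a negligible event:

- (i) she enters epoch $k\ge1$ only if $\beta^{D_{k-1}}>\zeta$;
- (ii) she enters Step 2 from epoch $k$ only if $\beta^{KD_k}<1/2$.

By (i) and (4), Lemma 1 applies to every block she meets. Lemma 2(a) and $z_t\ge\rho$ cover the tests.

Now consider a learning step $t$. Its reading affects only later batches and the audit, so it has no effect on the next $H$ steps. By (ii), $\beta^H\le2^{-2\ell}\le\zeta$. Payoffs per step lie in $[-2,1]$, so the reading changes her continuation value by at most $3T\zeta$. Hence $x_t$ maximizes $u(x)-\gamma_tx$ to within $3T\zeta$, and strong concavity gives
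$$|x_t-d(\gamma_t)|\le\sqrt{6T\zeta/\rho}\le1/T.$$
The learner's guarantee therefore applies. On that event and the noise event (N) of Appendix A, the audit is never triggered.

The failure probability for this user is at most $\delta/(2n)+\mathrm{neg}\le\delta/n$. A union bound gives $x^t\le z^t$ for all $t$, and then $Ax^t\le Az^t\le c^t$. ∎

**Theorem 2.** *Under the conditions of Theorem 1, with probability at least $1-\delta$ the algorithm is safe and*
$$R_T=\tilde{\mathcal O}\Big(nM\big(\sqrt{(B+E)T}+BE\big)\Big).$$
*With the learners of Proposition 1, this gives:*

*(a) $R_T=\tilde{\mathcal O}\big(nM(m\sqrt T+m^3)\big)$ in the parametric case;*

*(b) $R_T=\tilde{\mathcal O}(nMT^{2/3})$ with no parametric model. The same mechanism has $R_T=\tilde{\mathcal O}(nM\sqrt T)$ if $\beta_i^T\ge1/2$ for all $i$.*

*Proof:* Work on the event from the proof of Theorem 1. Then $R_T\le M\sum_{i,t}(z_i^t-x_i^t)$. One user's shortfall has four parts.

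- Tests occupy $\tilde{\mathcal O}(1)$ steps, since there are $\mathcal O(\log T)$ epochs.
- Level-0 blocks occupy $\mathcal O(B\ell D_0)=\tilde{\mathcal O}(BE)$ steps.
- At levels $k\ge1$, an epoch contains $\mathcal O(\ell)$ blocks, and each of the at most $B+1$ filled intervals in Step 2 contains $\mathcal O(\ell^2)$. These $\tilde{\mathcal O}(B)$ blocks have total length at most $T$. By Lemma 1 and Cauchy–Schwarz, they contribute $\tilde{\mathcal O}(\sqrt{BT})$.
- Learning steps contribute at most $\sqrt{ET}$, again by Cauchy–Schwarz.

Summing gives the general bound. If $\beta^T\ge1/2$, then (ii) shows that Step 2 is never reached, because tests are run only when $KD_k\le T$. The shortfall is then $\tilde{\mathcal O}(\sqrt T+E)$. ∎

## V. Lower Bounds

In this section there is one user, with $\beta=1$ and standard Gaussian noise. The objective is $f(x)=x$ and the constraint is $x\le1/4$. Let
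$$u_L(x)=\tfrac34x-\tfrac12x^2,\qquad u_H(x)=x-\tfrac12x^2.$$
Both types satisfy Assumptions 1 and 3 with $\rho=1/8$. Both are parametric for $h(\gamma)=\big((\tfrac34-\gamma)_+,\,1-\gamma\big)$.

First consider the algorithm of [1] with the single basis function $1-\gamma$, bound $S=1$, price floor 0, and fixed regularization and confidence parameters. Let $U_t$ be the upper end of its confidence interval after step $t$, clipped to $[0,1]$. It posts the price given by
$$1-\gamma_{t+1}=\min\{1,1/(4U_t)\}.$$
We use the same formula if its confidence set is empty.

**Proposition 2.** *Under this algorithm, a rational user of type $u_H$ has $\mathbb E\sum_t(x_t-1/4)_+=\Omega(T)$.*

One might expect a patient user to be easier to serve, since she could signal her type through her consumption. The next result shows that no such scheme improves the exponent in Theorem 2(a).

**Theorem 3.** *Consider any randomized mechanism with prices in $[0,1]$, and a rational strategy for each of $u_L$ and $u_H$. If under each type the probability of any violation is at most $1/T$, then $\mathbb E R_T=\Omega(\sqrt T)$ under $u_L$.*

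## VI. Conclusion

Safe pricing does not require myopic users or any knowledge of their patience. Under Assumptions 1–3, posted prices achieve safety at every step, and in the parametric case they attain the optimal order $\sqrt T$ of regret up to logarithms.

The result assumes exact optimization by users, geometric discounting, and commitment by the coordinator. Patient users receive low prices, so it makes no claim about revenue. The constants and logarithmic factors are large, and we have not evaluated the mechanism numerically. Binding price floors and objectives that depend on the private utilities remain open.

## Appendix

### A. The Noise Event

Set $y_t=0$ at steps with no specified aim. Under any strategy,
$$\xi_t=q_t-(x_t-y_t)^2=2(x_t-y_t)\mu_t+\mu_t^2-v$$
is a martingale difference whose conditional subexponential norm is bounded in terms of $\sigma$. For large $C_\sigma$, Bernstein's inequality and a union bound show that, from any history on, the following has probability $1-\mathcal O(T^2\zeta)$.

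**(N)** Every sum of $\mu_t$ or of $\xi_t$ over $s$ consecutive steps, or over the first $s$ learning steps, has magnitude at most $\ell\sqrt s$.

We take $\ell\ge1+\sigma^2$, so (N) implies $(\bar x_t-y_t)^2\le2\ell$ and $|q_t|\le2\ell$. By Cauchy–Schwarz, a variable whose second moment is polynomial in $T$ has negligible expectation on the complement of (N).

### B. Proof of Proposition 1

*Parametric case.* Let $h_t=h(\gamma_t)$ and $V_t=L^2I+\sum_{s\le t}h_sh_s^T$, and let $\hat\theta_t$ be the ridge estimate. We use three facts from [5, Theorem 2 and Lemmas 11, 12].

- If the observations are $h_t^T\theta^*+\mu_t$, then with probability $1-\delta/(2n)$, for all $t\le T$,
$$\|\hat\theta_t-\theta^*\|_{V_t}\le\omega_0:=\sigma\sqrt{m\log(1+T)+2\log(2n/\delta)}+LS.$$
- $\sum_t\|h_t\|^2_{V_{t-1}^{-1}}\le2m\log(1+T)$.
- If $0\prec V\preceq V'$, then $\|h\|^2_{V^{-1}}\le\|h\|^2_{V'^{-1}}\det V'/\det V$.

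Perturbations of size $1/T$ move the estimate by at most $\sum_{s\le t}\|h_s\|_{V_t^{-1}}/T\le1$ in $V_t$-norm. Thus $\omega=\omega_0+1$ is a valid radius.

Let $V$ and $\hat\theta$ be the values at the start of the current batch. Post a price in $[4\rho,1]$ that solves
$$h(\gamma)^T\hat\theta+\omega\|h(\gamma)\|_{V^{-1}}=z_t-1/T,$$
or price 1 if there is none. On the confidence event a solution exists, since the left side is continuous, vanishes at 1, and is at least $d(4\rho)\ge z_t$ at $4\rho$. Hence
$$0\le z_t-x_t\le2\omega\|h_t\|_{V^{-1}}+2/T.$$
End the batch once $\det V_t>2\det V$. Then $B\le1+m\log_2(1+T)$, and the last two facts give $E=\tilde{\mathcal O}(m^2)$.

*General case.* Let $G=\lceil T^{1/3}\rceil$, and take equally spaced prices $1=g_0>\dots>g_G=4\rho$. Demands at neighboring prices differ by at most $\eta=1/(\rho G)$.

Let $n_j$ count the readings at $g_j$ from earlier batches. Let $U_j$ be their mean plus $\omega/\sqrt{n_j}$, where $\omega=1+\sigma\sqrt{2\log(4nGT/\delta)}$. Set $U_j=\infty$ if $n_j=0$, and always set $U_0=0$. With probability $1-\delta/(2n)$, we have $0\le U_j-d(g_j)\le2\omega/\sqrt{n_j}$ throughout.

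Post $g_j$ for the largest $j\ge1$ with $U_{j-1}+\eta+1/T\le z_t$, or $g_0$ if there is none. Then $d(g_j)\le z_t-1/T$, which gives safety and $j<G$. Maximality of $j$ gives
$$z_t-x_t\le\eta+2/T+\min(1,2\omega/\sqrt{n_j}).$$
End a batch once some $g_j$ has been posted $\max(1,n_j)$ times in it. Then $B=\mathcal O(G\log T)$ and $E=\mathcal O(T\eta^2+G\omega^2\log T)$. ∎

### C. Proof of Lemma 1

Nothing after a block depends on what happens in it, so a rational user maximizes her payoff within the block. By (1), she consumes zero once it is closed. This settles the case $b<(J+3)N$.

Otherwise, discount all payoffs to the start of the block, so the weights $w_t$ lie in $[1-\epsilon,1]$. All optimal values lie in $[0,T]$.

*Stage 0.* Let $x^\circ=\rho/2$ and $p^\circ=u'(x^\circ)\in[4\rho,1]$. Let $W_r$ be the optimal value from the start of rung $r$, with $W_{J+1}=0$, and put $\lambda_r=W_{r+1}/(2N)$. On (N) the continuation probability is not clipped. So any play in rung $r$, continued optimally, is worth
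$$\mathbb E\sum_{t\in\text{rung}}\big[w_t(u(x_t)-p_rx_t)-\lambda_rx_t\big]+(1-\epsilon)W_{r+1}+\mathrm{neg}. \tag{5}$$

We show by downward induction that $\lambda_r\ge\alpha_r:=p^\circ-p_r$. This holds for $r=J$, since $p_J=1$. Suppose it holds for $r$. Strong concavity gives $u(x^\circ)-p_rx^\circ\ge\alpha_rx^\circ+\rho^3/8$. Playing $x^\circ$ throughout (5) and using $|\alpha_r|\le1$ yields
$$\begin{aligned}\frac{W_r}{2N}&\ge\frac12\Big(\alpha_rx^\circ+\frac{\rho^3}8-\epsilon\Big)+\Big(1-\epsilon-\frac{x^\circ}2\Big)\alpha_r-\mathrm{neg}\\&\ge\alpha_r+\frac{\rho^3}{16}-2\epsilon\ \ge\ \alpha_r+\frac1J.\end{aligned}$$
For $r\ge1$ this is at least $\alpha_{r-1}$, which completes the induction. For $r=0$ it gives $W_0\ge2\rho N$.

Each summand in (5) is $(\rho/2)$-strongly concave in $x_t$. Its derivative at $x^\circ$ is $w_t\alpha_r-\lambda_r\le0$, because $\lambda_r\ge\max(\alpha_r,0)$. Any $x_t>\rho$ therefore loses at least $\rho^3/16$ against the summand's maximum. A rational user maximizes the expected sum up to a negligible amount, so $\Pr(x_t>\rho)$ is negligible.

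*Review stages.* Let $\Delta_j$ be the optimal value from a cheap stage $j$ minus that from a dear one. We prove by induction that $\Delta_j\ge\rho^2N_j/8$. For $j=0$ this follows from $\Delta_0=W_0$.

Fix $j\ge1$, and let $\gamma\le4\rho$ be the price of stage $j$. Let $W\ge0$ be the value of a dear stage $j-1$. Put $\Delta=\Delta_{j-1}$ and $\kappa=\Delta/(4a_j)$. The induction hypothesis, the bound $N_j\le6N_{j-1}$ and the choice of $C_1$ give
$$\kappa\ge2/e_j,\qquad e_j\le\rho/4,\qquad N_je_j^2\le\ell\sqrt{N_j}. \tag{6}$$
Define
$$\phi_t(x)=w_t(u(x)-\gamma x)-\kappa(x-y_t)^2,$$
and let $x_t^*$ maximize it on $[0,1]$. Since $|u'-\gamma|\le2$, we have $|x_t^*-y_t|\le1/\kappa\le e_j/2$. Since $u'\ge\gamma$ on $[0,z_t]$, we have $\phi_t(x_t^*)\ge\phi_t(y_t)\ge0$.

Let $\tau$ be the step at which $|Q|$ first exceeds $a_j$, or the last step of the stage if it never does. Without a crossing, the continuation value is exactly $W+\Delta/2-\kappa Q_\tau$. With a crossing it is zero. On (N), that same expression is non-negative, because $Q_\tau\le a_j+2\ell\le2a_j$. Optional stopping gives $\mathbb EQ_\tau=\mathbb E\sum_{t\le\tau}(x_t-y_t)^2$. Hence every strategy is worth at most
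$$\mathbb E\sum_{t\le\tau}\phi_t(x_t)+W+\Delta/2+\mathrm{neg}.$$

By (6), playing $x_t^*$ causes no crossing on (N). This is worth $\sum_t\phi_t(x_t^*)+W+\Delta/2-\mathrm{neg}$, where the sum runs over the whole stage. Since $\phi_t(x_t^*)\ge0$, a rational strategy must satisfy
$$\kappa\,\mathbb E\sum_{t\le\tau}(x_t-x_t^*)^2\le\mathbb E\sum_{t\le\tau}\big[\phi_t(x_t^*)-\phi_t(x_t)\big]\le\mathrm{neg}.$$
By Markov's inequality, outside a negligible event $|x_t-y_t|\le e_j$ for all $t\le\tau$. Then (6) and (N) exclude a crossing. Thus, throughout the stage,
$$\rho/2\le z_t-2e_j\le x_t\le z_t.$$

In a cheap stage the user can copy her optimal strategy for the dear stage. This saves $\rho\,\mathbb E\sum_{t\le\tau}w_tx_t\ge\rho^2N_j/8$ and changes nothing else, which completes the induction.

The total shortfall is at most $\sum_{j\ge1}2e_jN_j+(J+1)N=\mathcal O(\sqrt{Nb})$. The last claim of the lemma follows from $b\le(J+3)N_{j^*}$. ∎

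### D. Proof of Lemma 2

Uniformly in the consumption $x$, the heads probability is
$$P(x)=1-\frac{(x-\rho/2)^2+v}{2\ell}+\mathrm{neg}.$$
This exceeds the pass mark by at least $\rho^2/(64\ell)$ at $x=\rho/2$. It falls short by at least that amount for $x\le\rho/16$. By the Azuma–Hoeffding inequality, always consuming $\rho/2$ passes with probability at least $1-\zeta$. Likewise, never exceeding $\rho/16$ fails with probability at least $1-\zeta$.

(a) If $\beta=0$, the user consumes zero. Otherwise, let $V_+$ and $V_-$ be her values just after passing and just after failing.

Suppose $V_+\ge V_-$. By backward induction, her value during the test is non-decreasing in the number of heads. At each step she therefore maximizes $u(x)-x+WP(x)$ for some $W\in[0,3T]$. Any $x>\rho$ has $P(x)\le P(0)+\mathrm{neg}$ and $u(x)-x\le-\rho^3/2$, so it is strictly worse than zero.

Suppose $V_+<V_-$. Consuming zero is worth at least $\beta^N(V_--\mathrm{neg})$. By (1), any strategy is worth at most $\beta^N(V_--\frac\rho2\mathbb E\sum_tx_t^2)$. So $\mathbb E\sum_tx_t^2$ is negligible, and Markov's inequality applies.

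(b) The verdicts affect no price until $D_k$ steps after the last test. Compare any play from a test step $t$ with consuming zero in all remaining test steps of the epoch. The former loses at least $\rho x_t^2/2$ by (1) and gains at most $3T\zeta$. Hence $x_t\le\rho/16$ at every test step, and all $\ell$ tests fail except with negligible probability. ∎

### E. Proof of Lemma 3

Epoch $k$ ends by time $4D_k$, so $T'\ge(K-4)D_k$ steps remain. Number them $1,\dots,T'$, and put $\bar u_t=u(z_t)-3\rho z_t\in[0,1]$. Let $V_{\rm up}$ be the optimal value of entering epoch $k+1$ with a dear first stage. Let $V_{\rm down}$ be the optimal value of entering Step 2. We first show that $V_{\rm up}\ge V_{\rm down}$.

*Entering epoch $k+1$.* Consider the strategy that consumes $\rho/2$ in tests, $y_t$ in review stages, and zero elsewhere. Except with negligible probability, it passes every test and causes no crossing.

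A step of review stage $j$ has price at most $\rho$, so it pays at least $\bar u_t+2\rho^2-e_j$. Any other step pays at least $\bar u_t+2\rho^2-4$. Relative to $\bar u_t+2\rho^2$, the losses in an epoch $k'>k$ therefore total at most
$$\mathcal O\big(\ell N+KD_{k'}\sqrt{N/b_{k'}}\big)\le\rho^2D_{k'}/8$$
for large $C_2$. The epochs that meet the first $s$ steps have $\sum D_{k'}\le2s+4D_k$. So for every $s\le T'$, the expected undiscounted payoff of the first $s$ steps is at least
$$\sum_{t\le s}\bar u_t+\tfrac74\rho^2s-D_k. \tag{7}$$

*Entering Step 2.* Consider a rational strategy. All prices are now at least $3\rho$, so a step pays at most $\bar u_t+(x_t-z_t)_+$. By the hypothesis and (4), Lemma 1 applies at levels $k$ and $k+1$. Thus the excess $(x_t-z_t)_+$ vanishes in blocks, except with negligible probability. Steps after the audit takes effect pay at most zero. It remains to bound the excess in learning steps among the first $s$ steps.

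On (N), the learning steps before the one that triggers the audit satisfy $\sum(x_t-z_t)^2\le E+2\ell\sqrt s$. Since $|a|\le\rho^2/8+2a^2/\rho^2$ for all real $a$, their excess is at most $\rho^2s/4+\mathcal O(E+\ell^2)$.

At most $H+1\le2H$ further learning steps occur. They can lie among the first $s$ steps only if $s\ge4H/\rho^2$, because Step 2 begins with a filled interval. Their excess is therefore at most $\rho^2s/2$. For large $C_2$, the expected payoff of the first $s$ steps is at most
$$\sum_{t\le s}\bar u_t+\tfrac34\rho^2s+D_k. \tag{8}$$

*Comparison.* By (7) and (8), the differences in expected payoff have partial sums at least $\rho^2s-2D_k$. Summation by parts against the non-increasing weights $\beta^{s-1}$ gives
$$V_{\rm up}-V_{\rm down}\ge\rho^2\sum_{s=1}^{T'}\beta^{s-1}-2D_k\ge\tfrac12\rho^2(K-4)D_k-2D_k\ge0.$$

*Passing.* Each additional pass raises the probability of a cheap first stage by $1/\ell$. The first pass also replaces $V_{\rm down}$ by $V_{\rm up}$. The block concerned has length $b_{k+1}\ge(J+3)N$ and starts within $KD_k$ steps. The user can copy her later play after either verdict. So by Lemma 1, passing any given test, discounted to its start, is worth at least
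$$\frac1{2\ell}\cdot\frac{\rho^2b_{k+1}}{8(J+3)}\ge4N$$
more than failing it, for large $C_2$.

Payoffs within a test are non-positive, and consuming $\rho/2$ passes with probability at least $1-\zeta$ at a cost of at most $N$. A rational user therefore fails each test with conditional probability at most $1/4+\zeta\le1/3$. She fails all of them with probability at most $3^{-\ell}\le\zeta$. ∎

### F. Proof of Proposition 2

Write $h_t=1-\gamma_t\in[1/4,1]$. The payoff at step $t$ is $h_t^2/2-(h_t-x_t)^2/2$. Since $\sum_{s\le t}h_s^2\ge t/16$,
$$U_t=\mathrm{clip}\Big(\sum_{s\le t}h_sx_s\Big/\sum_{s\le t}h_s^2\Big)+o(1) \tag{9}$$
in $L^1$, uniformly over strategies and over $t\ge\sqrt T$.

The strategy $x_t=h_t/4$ drives $U_t$ to $1/4$ and $h_t$ to 1, and earns $7T/32-o(T)$. A rational strategy therefore has $\mathbb E\sum_th_t^2/2\ge7T/32-o(T)$.

Suppose that its expected overload is $o(T)$ along a sequence of horizons. Fix $\eta\in(0,1/16]$ and let $t_0=\lfloor(1-\eta)T\rfloor$. The inequality $h(h-1/4)\ge h^2/2-1/32$ gives
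$$\mathbb E\sum_{t\le t_0}h_t(h_t-x_t)\ge T/8$$
for large $T$. By (9), $\mathbb E(1-U_{t_0})\ge1/8-o(1)$. Since $h_{t+1}\ge1/4+(1-U_t)/4$, we obtain $\mathbb Eh_{t_0+1}\ge9/32-o(1)$.

Under any continuation, (9) gives $\mathbb E|h_t-h_{t_0+1}|=\mathcal O(\eta)+o(1)$ for $t>t_0$. Switching to $x_t=h_t$ after $t_0$ cannot improve on a rational strategy, so
$$\mathbb E\sum_{t>t_0}(h_t-x_t)^2=\mathcal O(\eta^2T)+o(T).$$
By Cauchy–Schwarz,
$$\mathbb E\sum_{t>t_0}(x_t-1/4)\ge\eta T\big(1/32-\mathcal O(\sqrt\eta)\big)-o(T).$$
For small $\eta$ this is a contradiction. ∎

### G. Proof of Theorem 3

Let $\pi_L$ and $\pi_H$ be the two rational strategies. Write $x_t$ for the prescription of $\pi_L$ at the observed history, and let $R=\mathbb E\sum_t|x_t-1/4|$ under $\pi_L$. Safety gives $\mathbb ER_T\ge R-2$, so it suffices to bound $R$ from below.

For a strategy $\pi$, let $Y(\pi)$ be its expected payoff to type $u_L$ and $X(\pi)$ its expected total consumption. Its expected payoff to type $u_H$ is $Y(\pi)+X(\pi)/4$.

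*A single deviation.* Let $G_t(y)$ be the optimal continuation value of type $u_L$ after reading $y$ at step $t$. Then $x_t$ maximizes
$$\Phi_t(x)=u_L(x)-\gamma_tx+\mathbb E_\mu G_t(x+\mu).$$
Let $\varsigma_t^2=\mathrm{Var}_\mu\,G_t(x_t+\mu)$. These are conditional variances of increments of the Doob martingale of the total payoff. Hence $\mathbb E\sum_t\varsigma_t^2\le4T^2$, and so $\mathbb E\sum_t\varsigma_t\le2T^{3/2}$.

Put $a=1/160$ and $\eta=a/\sqrt T$. The function $\psi(\mu)=2e^{-\eta^2/2}\cosh(\eta\mu)-2$ has mean zero and variance $4(\cosh\eta^2-1)\le4\eta^4$. If $|x_t-1/4|\le1/8$, then $\Phi_t(x_t-\eta)\le\Phi_t(x_t)$, and therefore
$$\begin{aligned}\Phi_t(x_t+\eta)-\Phi_t(x_t)&\ge\Phi_t(x_t+\eta)+\Phi_t(x_t-\eta)-2\Phi_t(x_t)\\&=-\eta^2+\mathbb E_\mu[G_t(x_t+\mu)\psi(\mu)]\\&\ge-\eta^2(1+2\varsigma_t).\end{aligned} \tag{10}$$

*Many deviations.* Call step $t$ *active* if $|x_t-1/4|\le1/8$ and $\Lambda_s\le2$ for all $s<t$, where
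$$\Lambda_s=\exp\sum_{\text{active }t\le s}\big(\eta(\bar x_t-x_t)-\eta^2/2\big).$$
Let $\pi'$ consume $x_t+\eta$ at active steps and $x_t$ otherwise. Then $\Lambda_s$ is the likelihood ratio of $\pi'$ to $\pi_L$ on observed histories.

By telescoping the value function, $Y(\pi')-Y(\pi_L)$ is the expectation under $\pi'$ of the left side of (10), summed over active steps. Since $\Lambda_{t-1}\le2$ at those steps,
$$Y(\pi')-Y(\pi_L)\ge-2\eta^2(T+4T^{3/2})\ge-10a^2\sqrt T. \tag{11}$$

Under $\pi'$, $\log\Lambda_s$ is a martingale of variance at most $a^2$ plus a drift of at most $a^2/2$. By Kolmogorov's inequality, $\max_s\Lambda_s\le2$ with probability at least $1/2$.

The event $\Lambda_T>4$ requires a single step to more than double $\Lambda$, which has probability $o(1/T)$. Thus $\sum_t|x_t-1/4|$ has expectation at most $4R+1$ under $\pi'$. The expected number of active steps is then at least $T/2-8(4R+1)$. For large $T$, it follows that
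$$X(\pi')\ge T/4+a\sqrt T/2-8R-2. \tag{12}$$

*Incentive compatibility.* Type $u_H$ weakly prefers $\pi_H$ to $\pi'$, and $Y(\pi_H)\le Y(\pi_L)$. Together with (11), these give $X(\pi_H)\ge X(\pi')-40a^2\sqrt T$. Safety gives $X(\pi_H)\le T/4+1$. Combining these with (12),
$$8R+3\ge(a/2-40a^2)\sqrt T=\sqrt T/640.\qquad∎$$
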